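# On False Positives in Dataset Inference: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

*Dataset Inference* (DI) uses prediction margins to decide whether a model was derived from a private dataset. Szyller, Zhang, Liu and Asokan argued that it can accuse independent models. Their main theorem states that, under a suitable prior, two ReLU networks trained on the same distribution have average margins within $\epsilon$ of each other with probability at least $1/2$. Its proof uses a network perturbation bound and matrix concentration.

We prove this theorem, in the same model of training, from uniform continuity and Markov's inequality alone. The proof takes a few lines, controls all samples at once, and replaces $1/2$ by any probability below one. A separate second-moment calculation gives an explicit prior that is wider than the original one.

We also correct the companion theorem for linear models, and discuss what these results imply about false positives.

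## 1 Introduction

An owner who suspects that a model was stolen needs evidence that separates copies from independently trained models. Dataset Inference (Maini et al., 2021) looks for this evidence in *prediction margins*. A model derived from the owner's data should have larger margins on that data than on public data.

Szyller et al. (2023) showed experimentally that DI produces false positives (FPs), and supported this with two theorems. Their Theorem 3.3 concerns a particular linear model. Their Theorem 3.4, which we call the *main theorem*, concerns ReLU networks of any depth and any number of revealed samples.

The only proof of the main theorem that we know is the original one, adapted from Neyshabur et al. (2018). It equalises the layer norms, approximates their common value on a grid, and applies a random-matrix tail bound (Tropp, 2012) with a union bound over layers. It then invokes a perturbation lemma, itself proved by induction on depth, and compares both networks with a third.

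None of these steps is needed. The two networks are perturbations of the same weights, the prior sets the size of the perturbations, and the margin is continuous.

This paper contains:

- a **short, self-contained proof of the main theorem**, with a stronger conclusion (Theorem 3.2, Section 3.2.1);
- an **explicit prior**, wider than the original by a factor of at least $\sqrt{2d\ln(2dh)}$ at depth $d$ and width $h$ (Proposition 3.3, Section 3.2.2);
- the **exact FP probability for linear models**, where the published strict inequality fails but holds up to a small error (Theorem 3.1, Section 3.1).

The proof of the main theorem uses neither of the other two results.

## 2 Dataset Inference Preliminaries

A victim $\mathcal V$ trains $f_{\mathcal V}$ on a private dataset $\mathcal S_V$. An independent party $\mathcal I$ trains $f_{\mathcal I}$ on $\mathcal S_I$, and a third dataset $\mathcal S_0$ is public. The three datasets are independent, and each consists of $m$ independent samples from a distribution $\mathcal D$.

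### 2.1 Theoretical Framework

**Linear models.** In the setting of Maini et al. (2021), the label $y$ is uniform on $\{-1,+1\}$ and the input is $x=(y\mu,x_2)$. Here $\mu$ is a fixed vector, and $x_2\sim\mathcal N(0,\sigma^2I_D)$ is independent of $y$. Training returns the linear function $f$ with weights $w_1=m\mu$ and $w_2=\sum_i y^{(i)}x_2^{(i)}$. Its margin is $p(f,x)=yf(x)$.

**Non-linear models.** For weights $w=(W_1,\dots,W_d)$ and the ReLU $\phi$, let

$$f_w(x)=W_d\,\phi(W_{d-1}\cdots\phi(W_1x)),\qquad p(f,x)=f(x)[y]-\max_{j\ne y}f(x)[j].$$

Inputs satisfy $\|x\|\le B$, there are at least two labels, and each $W_i$ has at most $h$ rows and columns. The label is suppressed in the notation $p(f,x)$. We write $\|\cdot\|$ for the Euclidean norm of an input or weight vector, and $\|\cdot\|_2$ for the spectral norm.

**Training and the prior.** We use the model in which Szyller et al. (2023, Appendix B) formulate and prove their theorem. The distribution $\mathcal D$ has a reference network $f_w$. Training on a dataset perturbs its weights, and the perturbation has the law of the prior $\mathcal P$:

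$$f_{\mathcal V}=f_{w+u_V},\qquad f_{\mathcal I}=f_{w+u_I},\qquad u_V,\,u_I\sim\mathcal P=\mathcal N(0,\tau^2I). \tag{1}$$

We call $\tau$ the *width* of the prior. The two perturbations may depend on the data and on each other in any way. Section 4 shows that (1) cannot simply be dropped.

The symbol $E$ denotes an average over samples $(x,y)$, such as a single sample, a verification set, or $\mathcal D$. The symbols $\mathbb P$ and $\mathbb E$ refer to the random datasets and perturbations.

### 2.2 Ownership Verification

The victim reveals $k\le m$ samples from each of $\mathcal S_V$ and $\mathcal S_0$, chosen without regard to their values. Let $\Delta(f)$ be the average margin of $f$ on the private samples minus its average margin on the public ones. For a threshold $\lambda>0$, the verdict is $\Psi(f)=1$ ("stolen") if $\Delta(f)\ge\lambda$, and $\Psi(f)=0$ otherwise. An FP is the event $\Psi(f_{\mathcal I})=1$.

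## 3 False Positives in Dataset Inference

We treat linear models briefly (Section 3.1) and then prove the main theorem (Section 3.2).

### 3.1 Linear Suspect Models

Let $\lambda=D\sigma^2/2$ and $a=\sqrt{kD/(8m)}$, and let $\Phi$ be the standard normal distribution function. Szyller et al. obtain the FP probability $1-\Phi(a)$ from a normal approximation. Conditioning on the weights gives the exact value.

**Theorem 3.1 (False Positives with Linear Suspect Models).** *Let $Q\sim\chi_D^2/D$. Then*

$$\mathbb P[\Psi(f_{\mathcal I})=1]=\mathbb E\,\Phi(-a/\sqrt Q).$$

*This differs from $1-\Phi(a)$ by at most $1/(\pi D)$.*

*Proof.* The margin is $m\|\mu\|^2+w_2\cdot yx_2$. Given $w_2$, the statistic $\Delta(f_{\mathcal I})$ is therefore centred normal with variance $2\sigma^2\|w_2\|^2/k$. Since $\|w_2\|^2$ has the law of $m\sigma^2DQ$, the formula follows. The error estimate is proved in Appendix B. ∎

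For fixed $D$, the FP probability thus tends to $1/2$ as $k/m\to0$, which is the conclusion Szyller et al. draw.

However, their stated inequality $\mathbb P[\Psi(f_{\mathcal I})=1]>1-\Phi(a)$ is false in general. Take $D=2$ and $k=m$, with any $\mu$ and $\sigma>0$. Then $\Delta(f_{\mathcal I})/(\sqrt2\sigma^2)$ is the inner product of two independent standard normal vectors in $\mathbb R^2$. Its characteristic function is $1/(1+t^2)$, so it is standard Laplace. The FP probability is $\frac12e^{-1/\sqrt2}<0.25$, whereas $1-\Phi(1/2)>0.30$.

### 3.2 Non-linear Suspect Models

#### 3.2.1 The Main Theorem

**Theorem 3.2 ($k$-independent False Positives with Non-linear Suspect Models).** *Fix an architecture, numbers $B,\beta,\epsilon>0$, and $\delta\in(0,1)$. There is $\tau_0>0$ such that every prior $\mathcal P=\mathcal N(0,\tau^2I)$ with $0<\tau\le\tau_0$ has the following property. For every $w$ with $\max_i\|W_i\|_2\le\beta$, the networks in (1) satisfy, with probability at least $1-\delta$,*

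$$|p(f_{\mathcal V},x)-p(f_{\mathcal I},x)|\le\epsilon\quad\text{for all }\|x\|\le B\text{ and all labels }y. \tag{2}$$

*On this event, every average $E$, even one that depends on the data and the networks, satisfies*

$$|E(p(f_{\mathcal V},x)-p(f_{\mathcal I},x))|\le\epsilon. \tag{3}$$

Theorem 3.4 of Szyller et al. is conclusion (3) with $\delta=1/2$, where $\beta$ is any bound on the layer norms of the given $w$.

*Proof.* For each of the finitely many labels, the function

$$F(w,x,u,u')=p(f_{w+u},x)-p(f_{w+u'},x)$$

is built from sums, products and maxima, so it is continuous. It is therefore uniformly continuous on the compact set given by $\|W_i\|_2\le\beta$, $\|x\|\le B$ and $\|u\|^2+\|u'\|^2\le1$. It vanishes when $u=u'=0$. Hence there is $r\in(0,1]$ such that $|F|\le\epsilon$ for all these $w$, $x$ and all labels whenever $\|u\|^2+\|u'\|^2\le r^2$.

Let $N$ be the number of weights, and put $\tau_0=r\sqrt{\delta/(2N)}$. By Markov's inequality,

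$$\mathbb P\big[\|u_V\|^2+\|u_I\|^2>r^2\big]\le\frac{2N\tau^2}{r^2}\le\delta.$$

This proves (2), and averaging gives (3). ∎

Only finitely many architectures have depth $d$ and dimensions at most $h$, so one $\tau_0$ serves them all. Since the proof uses only continuity of the network, it also covers other continuous activations, convolutions and skip connections.

#### 3.2.2 An Explicit Prior

The original theorem asserts only that a prior exists, but its proof also supplies a width. For readers who want one, the following is a second elementary proof of (3), for a fixed average.

**Proposition 3.3 (Explicit Width).** *Assume (1) with $\max_i\|W_i\|_2\le\beta$, and let $E$ be the average under a fixed distribution of samples. Then*

$$\mathbb P\big[|E(p(f_{\mathcal V},x)-p(f_{\mathcal I},x))|>\epsilon\big]\le\frac{8B^2}{\epsilon^2}\Big((\beta^2+h\tau^2)^d-\beta^{2d}\Big). \tag{4}$$

*The right side is less than $1/2$ whenever*

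$$\tau\le\tau_*:=\frac1{\sqrt{dh}}\min\Big\{\frac{\epsilon}{7B\beta^{d-1}},\ \beta\Big\}.$$

*Proof.* Fix a sample, let $u=(U_1,\dots,U_d)\sim\mathcal P$, and put $\rho=\beta^2+h\tau^2$. Let $z_i$ and $\bar z_i$ be the outputs of layer $i$ in $f_{w+u}$ and $f_w$, with $z_0=\bar z_0=x$.

For fixed vectors $v,z$ we have $\mathbb E\|v+U_iz\|^2\le\|v\|^2+h\tau^2\|z\|^2$, because the cross term has mean zero. Moreover, $U_i$ is independent of $z_{i-1}$, and $\phi$ increases neither norms nor distances. Thus

$$\mathbb E\|z_i\|^2\le\rho\,\mathbb E\|z_{i-1}\|^2,\qquad \mathbb E\|z_i-\bar z_i\|^2\le\beta^2\,\mathbb E\|z_{i-1}-\bar z_{i-1}\|^2+h\tau^2\,\mathbb E\|z_{i-1}\|^2.$$

By induction, the two left sides are at most $B^2\rho^i$ and $B^2(\rho^i-\beta^{2i})$ respectively.

As a function of the output, the margin is a minimum of linear forms of norm $\sqrt2$, so it is $\sqrt2$-Lipschitz. The triangle inequality in $L^2$ gives

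$$\mathbb E\,(p(f_{\mathcal V},x)-p(f_{\mathcal I},x))^2\le8B^2(\rho^d-\beta^{2d}).$$

Averaging over samples and applying the inequalities of Jensen and Markov yields (4).

If $\tau\le\tau_*$, then $\rho\le(1+1/d)\beta^2$, so $\rho^d-\beta^{2d}\le dh\tau^2\rho^{d-1}\le e\,dh\tau^2\beta^{2d-2}$. The right side of (4) is then at most $8e/49<1/2$. ∎

For comparison, Szyller et al. rescale the layers to a common norm $\beta$ and take an estimate $\tilde\beta$ with $|\tilde\beta-\beta|\le\beta/d$. This gives $\tilde\beta^{d-1}\ge\beta^{d-1}/e$. After removing a misprint (the width appears on both sides of their formula), their choice is

$$\tau_S=\frac{\epsilon}{42\,dB\tilde\beta^{d-1}L\sqrt h},\qquad L=\sqrt{2\ln(2dh)}.$$

Their use of the perturbation lemma also requires $\tau_SL\sqrt h\le\beta/d$. Under these conditions, $L\sqrt d\,\tau_S\le\tau_*$, as one checks for each term of the minimum.

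Proposition 3.3 concerns a fixed average. Appendix B shows that the uniform conclusion (2) also holds at the width $\tau_S$.

## 4 Discussion

**The role of the training model.** The original theorem statement leaves (1) to its appendix. Without an assumption tying training to the prior, the statement would be false.

For example, take $d=1$ with two outputs, $x$ uniform on $[0,1]$, and $y=1$. Initialise from any prior, independently of the data, and make one pass of gradient ascent on the margin with unit step. The trained margin is $(b+2s)x$, where $b$ comes from the initialisation and $s$ is the sum of the training inputs. The difference between the two models' $\mathcal D$-average margins is one uniform input plus an independent variable, so its density is at most $1$. Hence (3) has probability at most $2\epsilon$, whatever the prior.

**Other readings of the theorem.** One might require the reference weights $w$ to be drawn from $\mathcal P$ as well. Our proof covers this: take $\beta=1$, add $\|w\|^2$ to the sum in Markov's inequality, and replace $2N$ by $3N$.

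One might instead read $E$ as an expectation over training at a fixed sample. The two networks have the same law, so the left side of (3) is then zero.

**Dependence on the weights.** Like the original prior, ours depends on the scale of $w$. For $d\ge2$ it can be chosen from the same information, since $\beta\le2\tilde\beta$. For $d=1$ we have $|F|\le\sqrt2B\|u-u'\|$, so no information about $w$ is needed.

Some dependence is unavoidable. Take $W_1=\beta$, $W_2=(\beta,0)^\top$, $x=1$ and $y=1$, with independent perturbations of fixed width. As $\beta\to\infty$, the margin difference divided by $\beta$ converges to a non-degenerate normal variable. The probability of (3) therefore tends to zero.

**From margins to verdicts.** On the event (2), we have $|\Delta(f_{\mathcal V})-\Delta(f_{\mathcal I})|\le2\epsilon$ for every $k$. Hence

$$\mathbb P[\Psi(f_{\mathcal I})=1]\ge\mathbb P[\Delta(f_{\mathcal V})\ge\lambda+2\epsilon]-\delta.$$

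So a test that flags the victim's own model with room to spare also flags the independent one.

Szyller et al. follow their theorem with the informal conclusion that FPs have probability at least $1/2$. That step needs a premise of this kind: two zero networks have equal margins, and neither is flagged. Neither their proof nor ours shows that practical training satisfies (1) with small $\tau$. The evidence for FPs in practice is experimental.

## 5 Conclusion

The main theorem of Szyller et al. follows from uniform continuity of the margin and one application of Markov's inequality. The same argument gives any confidence level and covers all samples at once. When a numerical prior is wanted, a second-moment recursion supplies one that is wider than the original.

## Appendix A: Related Work

**False positives in ownership verification.** Li et al. (2022) and Szyller and Asokan (2022) observed FPs of DI experimentally. Liu et al. (2024) and Huang et al. (2026) study claimants who provoke false accusations deliberately.

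**Random weight perturbations.** Propagating second moments through layers is standard in the study of initialisation (Hanin and Rolnick, 2018; Pretorius et al., 2018). Controlling a perturbed network one input at a time appears in Nagarajan and Kolter (2019) and Biggs and Guedj (2022). Proposition 3.3 combines these two ideas. For generalisation bounds, Yi et al. (2026) already avoid spectral-norm concentration and its logarithmic factor, using sensitivity matrices and a tail bound for Gaussian quadratic forms.

**Products of normal variables.** The normal mixture in Theorem 3.1 is a variance-gamma law. This representation and its Laplace special case are classical; see Gaunt (2014).

**Closest work.** The main theorem and the model (1) are due to Szyller et al. (2023). They take from Neyshabur et al. (2018) the idea of choosing a Gaussian prior narrow enough to preserve margins. A generalisation bound needs a sharp estimate of the width, because a narrow prior increases its Kullback–Leibler term. The FP theorem has no such term. Our contribution is the observation that a textbook compactness argument therefore suffices.

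## Appendix B: Supplementary Estimates

Neither estimate below is used in Theorem 3.2 or Proposition 3.3.

**Error bound in Theorem 3.1.** Let $g(q)=\Phi(-a/\sqrt q)$, $t=a/\sqrt q$ and $\varphi=\Phi'$. Differentiation gives

$$g''(q)=\frac{(t^3-3t)\varphi(t)}{4q^2}=-\frac{\varphi'''(t)}{4q^2}.$$

By Fourier inversion, $|\varphi'''|\le\frac1{2\pi}\int_{\mathbb R}|s|^3e^{-s^2/2}\,ds=2/\pi$. Taylor's formula then yields

$$|g(q)-g(1)-g'(1)(q-1)|\le\frac1{2\pi}\int_1^q\frac{q-s}{s^2}\,ds=\frac{q-1-\ln q}{2\pi}.$$

We have $\mathbb EQ=1$ and $\mathbb E\ln Q=\psi(D/2)-\ln(D/2)$, where $\psi=(\ln\Gamma)'$. Convexity of $\ln\Gamma$ gives $\psi(s)+1/s=\psi(s+1)\ge\ln s$, so $-\mathbb E\ln Q\le2/D$. Therefore $|\mathbb Eg(Q)-g(1)|\le1/(\pi D)$. ∎

**Uniformity at the original width.** Let $\tau=\tau_S$, under the conditions stated in Section 3.2.2. We show that (2) holds with probability at least $1/2$.

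We use Gordon's inequality: an $n_1\times n_2$ matrix with independent standard normal entries has expected spectral norm at most $\sqrt{n_1}+\sqrt{n_2}$ (Vershynin, 2018, Theorem 7.3.1). Thus $\mathbb E\|U_i\|_2\le s:=2\tau\sqrt h$.

Keep the notation of Proposition 3.3, and put $R_i=\prod_{j\le i}(\beta+\|U_j\|_2)$. For every input, $\|z_i\|\le BR_i$ and

$$\|z_i-\bar z_i\|\le\beta\|z_{i-1}-\bar z_{i-1}\|+\|U_i\|_2\|z_{i-1}\|.$$

This is a form of the recursion of Neyshabur et al. (2018). By induction, it gives $\|z_i-\bar z_i\|\le B(R_i-\beta^i)$. Let $M$ be the supremum of the left side of (2) over all samples. Since the layers of each perturbation are independent,

$$\mathbb EM\le2\sqrt2\,B\big((\beta+s)^d-\beta^d\big).$$

If $d=1$, the right side equals $4\sqrt2\,\epsilon/(42L)<\epsilon/2$. If $d\ge2$, then $L>2$ because $h\ge2$. Hence $s\le\beta/d$, and

$$\mathbb EM\le2\sqrt2\,e\,Bds\beta^{d-1}\le\frac{4\sqrt2\,e^2}{42L}\,\epsilon<\frac\epsilon2,$$

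using $4\sqrt2\,e^2<42$. Markov's inequality gives $\mathbb P[M>\epsilon]<1/2$. ∎
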